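\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=2.8cm]{geometry}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{assumption}{Assumption}
\renewcommand{\theassumption}{\Alph{assumption}}
\numberwithin{equation}{section}

\newcommand{\VR}{\mathbf{R}}
\newcommand{\Dsf}{\mathsf{D}}
\newcommand{\Asf}{\mathsf{A}}
\newcommand{\Ch}{\mathcal{H}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Jv}{J_{\mathrm{vol}}}
\DeclareMathOperator{\Div}{div}
\DeclareMathOperator{\sym}{sym}
\DeclareMathOperator{\tr}{tr}

\begin{document}

\title{A short proof of the Clarke subgradient formula\\ for peak stresses}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

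\begin{abstract}
We consider a shape functional that penalises the largest von Mises stress in
a linearly elastic body. Baumann and Sturm computed its shape derivative and
showed that its Clarke subgradient is the closed convex hull of the active
shape gradients. We give a short, self-contained proof under the same
hypotheses. One identity for the difference quotient yields the shape
derivative and Clarke's generalised derivative together, whether the peak
stress lies above, at or below the threshold. No Danskin-type theorem is
quoted and no subsequence is extracted.
\end{abstract}

\section{Introduction}
An elastic structure tends to fail where its stress is largest. It is
therefore natural to judge a design by the maximum of the stress rather than
by an average. Since this maximum may be attained at several points, the
resulting shape functional is nonsmooth, and a set of gradients takes the
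place of the usual shape gradient.

The directional derivative of a maximum over a compact set goes back to
Danskin \cite{Da}, and its generalised gradient to Clarke \cite{Cl75}.
Versions without compactness can be found in \cite{CCR,Ka}. In shape
optimisation, a maximum norm of the state was studied in \cite{Ha} for
acoustics, and a maximum-type cost in \cite{St} for a quasilinear equation.

The peak von Mises stress was treated by Baumann and Sturm in \cite{BS}; see
also the thesis \cite{Ba}. Under a regularity assumption on the state, they
compute the shape derivative \cite[Theorem 3.6]{BS} and then, in their main
theorem, the Clarke subgradient \cite[Theorem 5.6]{BS}. They obtain the
material derivative from a priori estimates and weak compactness. The shape
derivative follows from two applications of a Danskin-type lemma taken from
\cite{St}. Clarke's derivative is handled separately, by bounding the
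difference quotients and following a subsequence of maximisers. One could
instead turn to the general theorem on pointwise maxima in
\cite[Theorem 2.8.2]{Cl}. This moves the nonsmooth argument into a citation,
and it requires a local Lipschitz bound which is not among the hypotheses of
\cite{BS}.

In this paper we prove both theorems directly. We add one point to the region
where the stress is observed, so that the whole cost is a single maximum. Its
difference quotient is then again a maximum, in which every point is penalised
by $1/t$ times the amount by which it falls short of the peak. Keeping only
the unpenalised points gives a lower bound for the shape derivative. Replacing
$1/t$ by a constant gives an upper bound for Clarke's derivative. The two
bounds agree.

The individual devices are known, and our contribution is the shorter proof
that results from combining them. The penalised quotient occurs in
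\cite[(2.4)]{CCR}, where it is estimated through superlevel sets, and an
abstract form of our upper bound is \cite[Corollary 2.1]{CCR}. Replacing $1/t$
by a constant amounts to the monotonicity of difference quotients of a convex
function, which is the idea behind \cite[Proposition 2.2.7]{Cl}. Our treatment
of the state is the linear case of the classical implicit function approach
\cite[Chapter 5]{HP}. None of these results is invoked below.

\subsection*{Problem description}
The setting is that of \cite{BS}. Let $\Omega\subset\Dsf\subset\VR^d$ be
bounded open Lipschitz sets. The body $\Omega$ is clamped on
$\Gamma\subset\partial\Omega$, and $\Gamma^N:=\partial\Omega\setminus\Gamma$
has outer normal $n$. Fix an open set $\omega$ with
$\Gamma\subset\omega\subset\Dsf$ and put
\[
K:=\overline{\Omega\setminus\omega},\qquad
W:=\{v\in H^1(\Omega)^d\mid v|_\Gamma=0\}.
\]
Write $\sym M:=\frac12(M+M^\top)$ and $\eps(v):=\sym\partial v$. For
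$\lambda,\mu>0$ let
\[
AM:=2\mu M+\lambda\tr(M)I,\qquad BM:=6\mu M+(\lambda-2\mu)\tr(M)I.
\]
Given $f\in H^1(\Dsf)^d$ and $g\in H^2(\Dsf)^d$, the displacement
$u=u_\Omega\in W$ solves
\begin{equation}\label{eq:state}
\int_\Omega A\eps(u):\eps(\varphi)\,dx
=\int_\Omega f\cdot\varphi\,dx+\int_{\Gamma^N}g\cdot\varphi\,dS
\quad\text{for all }\varphi\in W.
\end{equation}
As in \cite{BS}, it is understood that $K\ne\emptyset$ and that Korn's
inequality $\|v\|_{H^1}\le C\|\eps(v)\|_{L_2}$ holds on $W$. The latter is the
case if $\Omega$ is connected and $\Gamma$ has positive surface measure. With
$\sigma_M^2(u):=B\eps(u):\eps(u)$ and constants $V,\delta,\alpha>0$, the cost
is $J:=\Jv+\alpha J_\sigma$, where
\[
\Jv(\Omega):=(|\Omega|-V)^2,\qquad
J_\sigma(\Omega):=\max\Big\{\max_{\overline{\Omega\setminus\omega}}
\sigma_M^2(u_\Omega)-\delta,\;0\Big\}.
\]

\paragraph{Structure of the paper}
Section \ref{sec:material} derives the material derivative and recalls the
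regularity assumption of \cite{BS}. Section \ref{sec:shape} contains the
nonsmooth argument. In Section \ref{sec:hilbert} we check that the shape
gradients exist, and in Section \ref{sec:clarke} we deduce the main result,
Theorem \ref{thm:main}.

\section{Shape sensitivity analysis and material derivative}\label{sec:material}
Let $\Theta$ be the space of fields in $C^1(\bar\Dsf)^d$ with support in
$\Dsf\setminus\bar\omega$, extended by zero and equipped with the $C^1$ norm.
For small $Y\in\Theta$, the map $F_Y:=\mathrm{Id}+Y$ is a diffeomorphism of
$\VR^d$ that fixes every point of $\omega$ and of $\VR^d\setminus\Dsf$. With
$\Omega_Y:=F_Y(\Omega)$ we therefore have
\begin{equation}\label{eq:sets}
F_Y(\Dsf)=\Dsf,\qquad F_Y(K)=\overline{\Omega_Y\setminus\omega}.
\end{equation}
Put
\[
Q_Y:=(I+\partial Y)^{-1},\quad \xi_Y:=\det(I+\partial Y),\quad
\nu_Y:=\xi_Y|Q_Y^\top n|,\quad \eps_Y(v):=\sym(\partial v\,Q_Y).
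\]
Changing variables in the state equation on $\Omega_Y$, we find that
$u^Y:=u_{\Omega_Y}\circ F_Y\in W$ solves $\Asf_Yu^Y=\ell_Y$ in $W^*$, where
\begin{align*}
\langle\Asf_Yv,\varphi\rangle
&:=\int_\Omega\xi_Y\,A\eps_Y(v):\eps_Y(\varphi)\,dx,\\
\langle\ell_Y,\varphi\rangle
&:=\int_\Omega\xi_Y\,(f\circ F_Y)\cdot\varphi\,dx
+\int_{\Gamma^N}\nu_Y\,(g\circ F_Y)\cdot\varphi\,dS.
\end{align*}
Fix a direction $X\in\Theta$. Unless stated otherwise, limits are taken
jointly as $Y\to0$ in $\Theta$ and $t\searrow0$.

\begin{definition}\label{def:der}
A family $v_Y$ in a Banach space $E$ \emph{has derivative $\dot v$ in $E$} if
\[
v_Y\to v_0\quad\text{and}\quad
\Delta v:=\frac{v_{Y+tX}-v_Y}{t}\to\dot v\quad\text{in }E.
\]
\end{definition}

This notion obeys the chain rule. Indeed, if $\Phi$ is a map between Banach
spaces which is $C^1$ near $v_0$, then $\Phi(v_Y)\to\Phi(v_0)$ and
\begin{equation}\label{eq:chain}
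\Delta\Phi(v)=\int_0^1\Phi'(v_Y+rt\,\Delta v)\,\Delta v\,dr
\;\to\;\Phi'(v_0)\dot v.
\end{equation}
This applies to bounded multilinear maps, to the inversion of matrix fields
and of operators, and to $w\mapsto|w|$ near $n$ in $L_\infty(\Gamma^N)^d$. In
particular, in the supremum norms,
\[
\dot Q=-\partial X,\qquad \dot\xi=\Div X,\qquad
\dot\nu=\Div X-(\partial X\,n)\cdot n.
\]
We abbreviate $\eta(v):=\sym(\partial v\,\partial X)$.

\begin{theorem}[{\cite[Theorem 2.5]{BS}}]\label{thm:material}
The family $u^Y$ has a derivative $\dot u$ in $W$, namely the solution of
\begin{equation}\label{eq:udot}
\begin{split}
\int_\Omega A\eps(\dot u):\eps(\varphi)\,dx
={}&\int_\Omega A\eta(u):\eps(\varphi)+A\eps(u):\eta(\varphi)
-\dot\xi\,A\eps(u):\eps(\varphi)\,dx\\
&+\int_\Omega(\dot\xi f+\partial f\,X)\cdot\varphi\,dx
+\int_{\Gamma^N}(\dot\nu g+\partial g\,X)\cdot\varphi\,dS
\end{split}
\end{equation}
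for all $\varphi\in W$.
\end{theorem}

\begin{proof}
For $\psi\in C_c^\infty(\VR^d)^d$ we have, uniformly on $\Dsf$,
\[
\psi\circ F_Y\to\psi,\qquad
\Delta(\psi\circ F)=\int_0^1(\partial\psi\circ F_{Y+rtX})\,X\,dr
\to\partial\psi\,X.
\]
Such $\psi$ are dense in $H^1(\Dsf)^d$. By the integral formula and a change
of variables, the operators $\psi\mapsto\psi\circ F_Y$ and
$\psi\mapsto\Delta(\psi\circ F)$ are bounded from $H^1(\Dsf)^d$ to
$L_2(\Dsf)^d$, uniformly for small $Y$ and $t$. Hence both limits hold in
$L_2$ for every $\psi\in H^1(\Dsf)^d$. We apply this to $f$, to $g$ and to the
columns of $\partial g$. Thus $f\circ F_Y$ has derivative $\partial f\,X$ in
$L_2$, and $g\circ F_Y$ has derivative $\partial g\,X$ even in $H^1$, because
$\partial(g\circ F_Y)=(\partial g\circ F_Y)(I+\partial Y)$.

By the trace theorem and \eqref{eq:chain}, $\ell_Y$ has a derivative in $W^*$
and $\Asf_Y$ has one in the operator norm. The operator $\Asf_0$ is invertible
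by Korn's inequality and the Lax--Milgram lemma. Applying \eqref{eq:chain} to
$u^Y=\Asf_Y^{-1}\ell_Y$ gives $\dot u=\Asf_0^{-1}(\dot\ell-\dot\Asf u)$, which
is \eqref{eq:udot}.
\end{proof}

Point values of the stress require a stronger norm. From now on we impose
Assumption A of \cite{BS}, where $u^{Y+tX}$ is written $u^{Y,t}$. In the
language of Definition \ref{def:der} it reads as follows.

\begin{assumption}\label{ass}
For every $X\in\Theta$, the family $u^Y$ has derivative $\dot u$ in
$C^1(K)^d$, where $\dot u$ solves \eqref{eq:udot}.
\end{assumption}

Theorem \ref{thm:material} shows that $\dot u$ is the only possible limit in
this assumption. It has no other role in what follows.

\section{Shape derivative}\label{sec:shape}
We first write $G(Y):=J(\Omega_Y)$ as a single maximum. The volume term and
the transported stress are
\[
\Jv(\Omega_Y)=\Big(\int_\Omega\xi_Y\,dx-V\Big)^2,\qquad
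s_Y:=\sigma_M^2(u_{\Omega_Y})\circ F_Y=B\eps_Y(u^Y):\eps_Y(u^Y).
\]
By Assumption \ref{ass}, \eqref{eq:chain} and the symmetry of $B$, they have
the derivatives
\begin{equation}\label{eq:smooth}
D\Jv(\Omega)(X)=2(|\Omega|-V)\int_\Omega\Div X\,dx,\qquad
\dot s=2B\eps(u):\big(\eps(\dot u)-\eta(u)\big)
\end{equation}
in $\VR$ and in $C(K)$, respectively. Adjoin an isolated point $*$ to $K$, and
define on the compact space $T:=K\cup\{*\}$
\[
h_Y(x):=\Jv(\Omega_Y)+\alpha\big(s_Y(x)-\delta\big)\quad(x\in K),\qquad
h_Y(*):=\Jv(\Omega_Y).
\]
Then $G(Y)=\max_Th_Y$ by \eqref{eq:sets}, and $h_Y$ has a derivative $\dot h$
in $C(T)$, given by
\[
\dot h(x)=D\Jv(\Omega)(X)+\alpha\dot s(x)\quad(x\in K),\qquad
\dot h(*)=D\Jv(\Omega)(X).
\]
Let $\bar s:=\max_K\sigma_M^2(u)$ and
$A(u):=\{x\in K\mid\sigma_M^2(u)(x)=\bar s\}$. The set of maximisers of $h_0$
is
\begin{equation}\label{eq:R}
R=\begin{cases}
A(u),&\text{if }\bar s>\delta,\\
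A(u)\cup\{*\},&\text{if }\bar s=\delta,\\
\{*\},&\text{if }\bar s<\delta.
\end{cases}
\end{equation}

\begin{theorem}\label{thm:shape}
For every $X\in\Theta$, the shape derivative
$DJ(\Omega)(X):=\lim_{t\searrow0}(G(tX)-G(0))/t$ exists, and
\begin{equation}\label{eq:shape}
DJ(\Omega)(X)
=\limsup_{\substack{Y\to0\\ t\searrow0}}\frac{G(Y+tX)-G(Y)}{t}
=\max_R\dot h.
\end{equation}
\end{theorem}

\begin{proof}
Let $m:=\max_R\dot h$ and consider the gap $\gamma_Y:=G(Y)-h_Y\ge0$. Then
$R=\{\gamma_0=0\}$, and $\gamma_Y\to\gamma_0$ uniformly because $h_Y\to h_0$
uniformly. Since $h_{Y+tX}-G(Y)=t\,\Delta h-\gamma_Y$, we have
\begin{equation}\label{eq:key}
\Delta G=\max_T\Big(\Delta h-\frac{\gamma_Y}{t}\Big).
\end{equation}
Taking $Y=0$ and restricting the maximum to $R$ gives
\[
\liminf_{t\searrow0}\frac{G(tX)-G(0)}{t}\ge m.
\]

Now let $c>m$. The open sets $\{\dot h-N\gamma_0<c\}$, $N=1,2,\dots$, increase
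and cover $T$, so one of them equals $T$. Fix this $N$. As $1/t\ge N$ for
small $t$, \eqref{eq:key} and uniform convergence give
\[
\limsup\Delta G\le\lim\,\max_T\,(\Delta h-N\gamma_Y)
=\max_T\,(\dot h-N\gamma_0)<c.
\]
Hence $\limsup\Delta G\le m$. This upper limit includes the choice $Y=0$, so
the two bounds prove \eqref{eq:shape}.
\end{proof}

Subtracting $D\Jv(\Omega)(X)$ and dividing by $\alpha$, we see that
$DJ_\sigma(\Omega)(X)$ equals
\[
\max_{A(u)}\dot s,\qquad \max\Big\{\max_{A(u)}\dot s,\,0\Big\},\qquad 0
\]
in the three cases of \eqref{eq:R}, respectively. This is
\cite[Theorem 3.6]{BS}.

\section{Hilbert space setting}\label{sec:hilbert}
Let $\Ch\subset\Theta$ be a Hilbert space on which the evaluations
$X\mapsto\partial X(x)$ are continuous. The following facts are used without
proof in \cite{BS}. We verify them for completeness.

\begin{lemma}\label{lem:hilbert}
The inclusion $\Ch\subset\Theta$ is continuous. The maps
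$X\mapsto D\Jv(\Omega)(X)$ and $X\mapsto\dot s(x)$, $x\in K$, are bounded
linear functionals on $\Ch$.
\end{lemma}

\begin{proof}
The uniform boundedness principle gives
$\|\partial X\|_\infty\le C\|X\|_\Ch$. Moreover
$\|X\|_\infty\le\operatorname{diam}(\Dsf)\|\partial X\|_\infty$, since $X$
vanishes outside $\Dsf$. So the inclusion is continuous. By \eqref{eq:udot}
and \eqref{eq:smooth}, the quantities $\dot u\in W$, $\dot s\in L_1(\Omega)$
and $D\Jv(\Omega)(X)$ are then bounded linear functions of $X\in\Ch$. Finally,
$\dot s(x)$ is the limit, as $k\to\infty$, of the means of $\dot s$ over
$\{y\in K\mid |y-x|<1/k\}$.\footnote{These sets have positive measure whenever
a continuous function on $K$ is determined by its values almost everywhere,
for instance if $\omega$ is Lipschitz. If, for irregular $\omega$, point
values are instead defined by continuity on a neighbourhood of $K$ in
$\bar\Omega$, take the means over $\{y\in\Omega\mid |y-x|<1/k\}$.}
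A pointwise limit of a sequence of bounded linear functionals on $\Ch$ is
bounded, again by uniform boundedness.
\end{proof}

Let $\nabla\Jv$ and $\nabla J_\sigma^x$ be the Riesz representatives of these
functionals, and put
\[
Z_x:=\nabla\Jv+\alpha\nabla J_\sigma^x\quad(x\in K),\qquad Z_*:=\nabla\Jv,
\qquad
\mathcal L:=\overline{\operatorname{conv}}\,\{Z_z\mid z\in R\}.
\]
By \eqref{eq:R}, $\mathcal L$ is the set defined in
\cite[(4.3) and Lemma 4.1]{BS}. We have $\dot h(z)=\langle Z_z,X\rangle_\Ch$
for $z\in T$. An upper bound for a continuous linear functional passes from a
set to its closed convex hull, and so
\begin{equation}\label{eq:support}
\max_R\dot h=\max_{L\in\mathcal L}\langle L,X\rangle_\Ch
\quad\text{for all }X\in\Ch.
\end{equation}

\section{Clarke subgradient}\label{sec:clarke}
We now regard $G$ as a function on a small ball around $0$ in $\Ch$, and
identify $\Ch$ with its dual.

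\begin{definition}
The generalised directional derivative and the Clarke subgradient of $G$ at
$0$ are
\begin{align*}
G^\circ(0;X)&:=\limsup_{\substack{Y\to0\text{ in }\Ch\\ t\searrow0}}
\frac{G(Y+tX)-G(Y)}{t},\\
\partial^\circ G(0)&:=\{Z\in\Ch\mid\langle Z,X\rangle_\Ch\le G^\circ(0;X)
\text{ for all }X\in\Ch\}.
\end{align*}
\end{definition}

\begin{theorem}[{\cite[Lemma 5.5 and Theorem 5.6]{BS}}]\label{thm:main}
Under Assumption \ref{ass},
\begin{equation}\label{eq:main}
G^\circ(0;X)=DJ(\Omega)(X)=\max_{L\in\mathcal L}\langle L,X\rangle_\Ch
\quad\text{for all }X\in\Ch,
\end{equation}
and
\[
\partial^\circ G(0)=\mathcal L.
\]
\end{theorem}

\begin{proof}
Since the inclusion $\Ch\subset\Theta$ is continuous, $G^\circ(0;X)$ lies
between the first two members of \eqref{eq:shape}. Together with
\eqref{eq:support} this gives \eqref{eq:main}, and hence
$\mathcal L\subset\partial^\circ G(0)$.

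Conversely, let $Z\in\partial^\circ G(0)$, let $P$ be the point of the closed
convex set $\mathcal L$ nearest to $Z$, and take $X:=Z-P$. Then
$\langle L-P,X\rangle_\Ch\le0$ for all $L\in\mathcal L$, so \eqref{eq:main}
gives $G^\circ(0;X)=\langle P,X\rangle_\Ch$. Therefore
\[
\|X\|_\Ch^2=\langle Z,X\rangle_\Ch-G^\circ(0;X)\le0,
\]
and $Z=P\in\mathcal L$.
\end{proof}

\begin{remark}\label{rem:weaker}
Section \ref{sec:shape} is unchanged if all limits are taken as $Y\to0$ in
$\Ch$. Theorem \ref{thm:main} therefore needs Assumption \ref{ass} only for
$X,Y\in\Ch$, with $Y\to0$ in the norm of $\Ch$. Likewise, the formula for
$DJ(\Omega)(X)$ needs only the convergence $(u^{tX}-u)/t\to\dot u$ in
$C^1(K)^d$, with $u\in C^1(K)^d$.
\end{remark}

\section{Conclusion and outlook}
The nonsmooth part of the theorems of Baumann and Sturm reduces to two
estimates of the identity \eqref{eq:key}. These replace the quoted
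Danskin-type lemma, both of its applications, and the separate analysis of
Clarke's derivative in \cite[Lemmas 5.4 and 5.5]{BS}. In the smooth part, the
chain rule \eqref{eq:chain} replaces the series expansions, the a priori
estimates and the weak compactness argument.

As in \cite{BS}, Assumption \ref{ass} is a hypothesis and has not been
verified here. By Remark \ref{rem:weaker}, it would be enough to verify it on
the chosen space $\Ch$, whose elements may be much smoother than $C^1$.

\begin{thebibliography}{10}

\bibitem{Ba}
P.~Baumann.
\emph{Topological asymptotic expansion of shape functionals via adjoint based
methods and nonsmooth analysis in structural optimisation}.
Dissertation, TU Wien, 2024.

\bibitem{BS}
P.~Baumann and K.~Sturm.
Minimisation of peak stresses with the shape derivative.
arXiv:2402.12978, 2024.

\bibitem{CCR}
J.~C\'arcamo, A.~Cuevas and L.-A.~Rodr\'iguez.
Directional differentiability for supremum-type functionals: statistical
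applications.
\emph{Bernoulli}, 26:2143--2175, 2020. Numbering as in arXiv:1902.01136.

\bibitem{Cl75}
F.~H.~Clarke.
Generalized gradients and applications.
\emph{Trans. Amer. Math. Soc.}, 205:247--262, 1975.

\bibitem{Cl}
F.~H.~Clarke.
\emph{Optimization and Nonsmooth Analysis}.
Wiley, New York, 1983.

\bibitem{Da}
J.~M.~Danskin.
The theory of max-min, with applications.
\emph{SIAM J. Appl. Math.}, 14:641--664, 1966.

\bibitem{Ha}
A.~Habbal.
Nonsmooth shape optimization applied to linear acoustics.
\emph{SIAM J. Optim.}, 8:989--1006, 1998.

\bibitem{HP}
A.~Henrot and M.~Pierre.
\emph{Variation et optimisation de formes}.
Springer, Berlin, 2005.

\bibitem{Ka}
N.~Katzourakis.
Semi-differentiability of generalised $L^\infty$ envelopes with applications
to supremal functionals.
arXiv:2609.27918, 2026.

\bibitem{St}
K.~Sturm.
Shape optimization with nonsmooth cost functions: from theory to numerics.
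\emph{SIAM J. Control Optim.}, 54:3319--3346, 2016.

\end{thebibliography}
\end{document}
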